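# Privacy Amplification by Clustering: What a Published Cut Reveals under Edge Flipping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flipping each vertex pair of a graph with probability $p$ has privacy budget $\varepsilon_0=\ln\frac{1-p}{p}$, and a clustering computed from the flipped graph is customarily charged the same budget. We ask what the published cut really costs. We show that exact optimization of a cut size amplifies privacy, with no extra noise and no assumption on the graph. For $np\ge C\ln(n/\delta)$, the minimum cut, the maximum cut, the minimum bisection, and the optimum of any objective of the form "cut size plus a public penalty" are $(O(\sqrt{\ln(n/\delta)/np}),\delta)$-private. This rate is optimal and matches amplification by shuffling, although the output names the side of every user. In contrast, spectral clustering does not amplify at all: on some graphs, its output costs the full $\ln(1/p)-o(1)$.

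## 1 Introduction

Randomized response (Warner, 1965) is the simplest way to protect relationships in a social network. Each adjacency bit is flipped with probability $p$ before it reaches the server, which then clusters the flipped graph and publishes the result.

Mukherjee and Suppakitpaisarn (2025) study this pipeline on general graphs. Their mechanism $Y_p$ is edge flipping followed by spectral clustering. They analyze its accuracy for $p=O(\log n/n)$ and assign it the budget $\varepsilon_0=\Theta(\log n)$ of the flipped graph. This is the correct budget against the server. For everyone else it is only an upper bound, since the public sees $n$ bits, while the flipped graph has $\binom n2$. We therefore ask:

> *What is the true privacy budget of a cut computed from a flipped graph?*

Two lines of work are close to this question. The first perturbs the input of an optimization problem with too little noise to hide the input, but enough to hide the optimum. Examples are Neel, Roth and Wu (2019), Dalirrooyfard, Mitrović and Nevmyvaka (2023) for minimum $s$–$t$ cuts, and Pagh, Retschmeier, Wu and Zhang (2025) for spanning trees. The closest is the shifting mechanism of Chandra, Dinitz, Fan and Zou (2024) for cut problems. In all of these, a trusted curator adds continuous noise designed for the problem.

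The second is amplification by shuffling. Anonymizing $n$ reports of local budget $\varepsilon_0$ gives budget $O\big((1-e^{-\varepsilon_0})\sqrt{e^{\varepsilon_0}\ln(1/\delta)/n}\big)$ (Feldman, McMillan and Talwar, 2021). Koskela, Seif, Poor and Goldsmith (2025) state this rate for a flipped graph whose vertices are secretly permuted, which also withholds the users' names from the clusters. For a cut of the labeled graph, we know of no earlier bound beyond post-processing.

### 1.1 Our Contribution

The answer depends on how the cut is chosen.

**Theorem 1.1 (Informal version of Theorem 3.1).** *Suppose the server publishes the cut that minimizes the number of crossing edges of the flipped graph plus an arbitrary public penalty. If $np\ge C\ln(n/\delta)$, the publication is $(\varepsilon,\delta)$-edge differentially private with*
$$\varepsilon=O\Big((1-2p)\sqrt{\tfrac{\ln(n/\delta)}{np}}\Big).$$

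For $\delta\le1/n$ this is the shuffling rate. At $p=\Theta(\log n/n)$ with a sufficiently large constant, the budget drops from $\Theta(\log n)$ to $O(1)$. Under the well-clustering assumptions of Mukherjee and Suppakitpaisarn, their error $O(\eta(G)n)$ is attained by a cut of the flipped graph whose budget tends to zero (Corollary 3.8).

**Theorem 1.2 (Informal version of Theorem 4.1).** *For $n^{-10}\le p=o(1)$ and $\delta=o(1)$, the true budget of $Y_p$ is $\ln(1/p)-o(1)$.*

**Remark 1.3.** Theorem 1.1 protects against readers of the published cut. The local guarantee $\varepsilon_0$ against the server is unchanged, and the same flips provide both.

**Remark 1.4.** We borrow from Dalirrooyfard et al. and Chandra et al. the idea of absorbing an edge change into a change of the noise. Their change is determined by the output. This does not work for flips, since flipping a prescribed pair costs the full factor $e^{\varepsilon_0}$. We must average over many possible changes, and the main difficulty is to show that an arbitrary optimizer cannot bias their number (Lemma 3.4).

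## 2 Preliminaries

### 2.1 Notation

Graphs have vertex set $V=\{1,\dots,n\}$ and are identified with their edge sets. For a graph $X$, we write $X_{xy}$ for an edge indicator, $N_X(x)$ for a neighborhood, and $A_X,L_X$ for the adjacency and Laplacian matrices. The input is $G$, the set $F$ contains each pair independently with probability $p$, and $H=G\triangle F$.

A cut $\{S,\overline S\}$ is also written as a vector $\sigma\in\{\pm1\}^V$ up to sign. Its size in $H$ is $e_H(S)$ or $e_H(\sigma)$, and its cut-ratio is $\alpha_H(S)=e_H(S)/(|S||\overline S|)$. A *sparsest cut* minimizes the cut-ratio. We put $d_{\rm size}(S,T)=2\min(|S\triangle T|,|S\triangle\overline T|)$.

The *spectral robustness* of $G$ is $\eta(G)=\Delta\lambda_2/\lambda_3^2$. Here $\Delta$ is the maximum degree and $\lambda_i$ is the $i$-th smallest eigenvalue of $L_G$.

### 2.2 Edge Differential Privacy

A mechanism $Y$ is $(\varepsilon,\delta)$-*edge differentially private* if
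$$\Pr[Y(G)\in\mathcal S]\le e^\varepsilon\Pr[Y(G')\in\mathcal S]+\delta$$
for every set $\mathcal S$ of outputs and all $G,G'$ differing in one pair.

### 2.3 Spectral Clustering and Linear Cut Rules

The algorithm $\mathcal{SC}_2$ sorts the vertices by a second eigenvector of the Laplacian and returns the prefix cut of least cut-ratio. Thus $Y_p(G)=\mathcal{SC}_2(G\triangle F)$.

**Definition 2.1.** A *linear cut rule* is a map
$$\Phi(H)=\operatorname*{arg\,min}_\sigma\ \big(e_H(\sigma)+b(\sigma)\big),$$
where $b$ is any fixed real function on cuts and ties are broken by a fixed order.

Large values of $b$ encode constraints. Hence minimum cut, minimum $s$–$t$ cut, minimum bisection, minimum balanced cut, and sparsest cut of a prescribed size are linear rules. The first two run in polynomial time. Maximization is covered by complementing, since $-e_H(S)=e_{\overline H}(S)-|S||\overline S|$ and $\overline H=\overline G\triangle F$.

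### 2.4 Concentration Inequalities

Besides Hoeffding's inequality, Weyl's inequality and the Davis–Kahan theorem, we use the following.

**Lemma 2.2 (Bernstein).** *A sum of independent centered variables, bounded in absolute value by $B$ and of total variance at most $\nu$, has absolute value at most $\sqrt{2\nu\beta}+B\beta$ with probability at least $1-2e^{-\beta}$.*

**Lemma 2.3 (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13).** *Let $E$ be a symmetric $n\times n$ matrix whose upper entries are independent, centered, bounded by $1$ in absolute value, and of variance at most $q$. Then $\|E\|=O(\sqrt{nq}+\sqrt\beta)$ with probability at least $1-ne^{-\beta}$.*

### 2.5 Assumptions

We assume nothing about $G$.

**Assumption 2.4.** *We have $n\ge2$, $0<\delta<1$, $p\le1/2$ and $np\ge C_0\ln(n/\delta)$, where $C_0$ is a large absolute constant.*

*Necessity of such an assumption.* Let $V=A\sqcup B\sqcup\{u\}$ with $|A|=|B|=m$, and allow only the cuts $A$ and $A\cup\{u\}$. Choose $b$ so that the second wins only if $u$ has $m$ more neighbors in $A$ than in $B$. If $G$ is the star from $u$ to $A$, this has probability $(1-p)^{n-1}$. Deleting an edge of $G$ multiplies that probability by $e^{-\varepsilon_0}$. So for $\delta\le\frac12(1-p)^{n-1}$, the budget is at least $\varepsilon_0-\ln2$.

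## 3 Main Theorem

**Theorem 3.1.** *There is an absolute constant $C$ such that, under Assumption 2.4 and for every linear cut rule $\Phi$, the mechanism $G\mapsto\Phi(G\triangle F)$ is $(\varepsilon,\delta)$-edge differentially private with*
$$\varepsilon=C(1-2p)\sqrt{\frac{\ln(n/\delta)}{np}}.$$

Throughout the proof, put
$$d=np,\qquad \ell=10\ln(n/\delta),\qquad \gamma=\sqrt{\ell/d},\qquad t=\gamma d=\sqrt{d\ell}.$$
Implied constants are absolute. By the choice of $C_0$, we may take $\gamma$ small and $n$ large, and $\ell\le t\le d\le n$.

Fix $G$ and $G'=G\triangle\{uv\}$, and let $\hat\sigma=\Phi(G\triangle F)$. Define
$$g_{xy}=1-2G_{xy},\qquad \chi^\sigma_{xy}=g_{xy}\sigma_x\sigma_y .$$
For any two cuts $\sigma,\tau$,
$$e_H(\tau)-e_H(\sigma)=e_G(\tau)-e_G(\sigma)+\tfrac12\sum_{xy\in F}(\chi^\sigma_{xy}-\chi^\tau_{xy}).\tag{3.1}$$
A change of $F$ is *favorable* to $\sigma$ if it inserts a pair with $\chi^\sigma=1$ or deletes a pair with $\chi^\sigma=-1$.

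**Lemma 3.2.** *Suppose $\Phi(G\triangle F)=\sigma$, and $F'$ arises from $F$ by a favorable change on each pair of a $u$–$v$ path. Then $\Phi(G'\triangle F')=\sigma$.*

*Proof.* By (3.1), the changes raise $e_H(\tau)-e_H(\sigma)$ by the number of path pairs $xy$ with $\sigma_x\sigma_y\ne\tau_x\tau_y$. Toggling $uv$ lowers this difference by at most one, and only if $\sigma_u\sigma_v\ne\tau_u\tau_v$. In that case the path contains such a pair. So no difference decreases. ∎

**Proof Structure.** Let $\Pr_0$ denote probability conditioned on $uv\notin F$. Let $Q$ and $Q'$ be the laws of $\Phi(G\triangle F)$ and $\Phi(G'\triangle F)$ under $\Pr_0$. Section 3.1 defines *flat* cuts and *good* sets $F$. For a set $\mathcal S$ of cuts,
$$Q(\mathcal S)\le Q_{\rm link}+Q_{\rm flat}+Q_{\rm bad},$$
where the three terms are the $\Pr_0$-probabilities that

- $\hat\sigma\in\mathcal S$ is not flat and $F$ is good;
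- $\hat\sigma\in\mathcal S$ is flat;
- $F$ is not good.

We handle the first term with paths of length at most four, and the second with paths of logarithmic length. The bounds (3.3), (3.4) and (3.7) give
$$Q(\mathcal S)\le(1+O(\gamma))Q'(\mathcal S)+O(n^4e^{-\ell}),$$
and the last term is at most $\delta$.

The unconditioned output laws are $P=(1-p)Q+pQ'$ and $P'=pQ+(1-p)Q'$. Since $Q'\le2P'$,
$$P(\mathcal S)-P'(\mathcal S)=(1-2p)\big(Q(\mathcal S)-Q'(\mathcal S)\big)\le O((1-2p)\gamma)\,P'(\mathcal S)+\delta .$$
This proves the theorem.

### 3.1 The term $Q_{\rm link}$

For a cut $\sigma$ and a vertex $z\ne u$, let
$$W(z)=\{w\notin\{u,v,z\}:\chi^\sigma_{uw}\ne\chi^\sigma_{zw}\}.$$
This set depends on $\sigma$ only through $\sigma_u\sigma_z$. Call $\sigma$ *flat* if $|W(z)|<n/1000$ for all $z\ne u$. To each cut that is not flat we assign one or two *links*.

- If $|W(v)|\ge n/3000$, its link is $(u,v,W(v))$.
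- Otherwise, take the first $z$ with $|W(z)|\ge n/1000$, noting that $z\neq v$. Split $W(z)\setminus W(v)$ by a fixed rule into near-equal parts $W_1,W_2$. The links are $(u,z,W_1)$ and $(v,z,W_2)$.

Every link $(x,z,W)$ of $\sigma$ satisfies $|W|\ge n/4000$ and $\chi^\sigma_{xw}=-\chi^\sigma_{zw}$ for all $w\in W$. Only $O(n)$ different links occur over all cuts.

Call $F$ *good* if, for each of these $O(n)$ links $(x,z,W)$, at least $d/8000$ vertices $w\in W$ have $F_{xw}+F_{zw}=1$, and
$$\Big|\sum_{w\in W}\chi^{\hat\sigma}_{yw}(F_{yw}-p)\Big|\le C_1t\qquad\text{for }y\in\{x,z\}.\tag{3.2}$$
Here $C_1$ is the constant of Lemma 3.4 below.

Fix a cut $\sigma$ that is not flat. For a link $(x,z,W)$ of $\sigma$, consider the vertices $w\in W$ for which exactly one of $xw,zw$ lies in $F$. Call $w$ *positive* or *negative* according to the sign of $\chi^\sigma$ on that pair, and let $k_+,k_-$ be their numbers. If $F$ is good and $\hat\sigma=\sigma$, then $k_++k_-\ge d/8000$ and
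$$k_+-k_-=\sum_{w\in W}\big(\chi^\sigma_{xw}(F_{xw}-p)+\chi^\sigma_{zw}(F_{zw}-p)\big)=O(t).$$
Hence $(k_++1)/k_-=1+O(\gamma)$.

Now choose one negative vertex $w$ in each link of $\sigma$, and exchange the values of $F_{xw}$ and $F_{zw}$. This makes favorable changes along a $u$–$v$ path of length two or four. The result $F'$ has the same probability as $F$, and $\Phi(G'\triangle F')=\sigma$ by Lemma 3.2.

Divide the probability of each good $F$ with output $\sigma$ equally among its $\prod k_-$ images, the product being over the links of $\sigma$. An image has at most $\prod(k_++1)$ preimages, and they all have the same counts $k_\pm$. It therefore receives at most $1+O(\gamma)$ times its own probability. Thus
$$\Pr\nolimits_0[\hat\sigma=\sigma,\ F\text{ good}]\le(1+O(\gamma))\,Q'(\sigma).\tag{3.3}$$

### 3.2 The term $Q_{\rm flat}$

Let $\sigma$ be flat, and put $r_w=\chi^\sigma_{uw}$ for $w\ne u$. For each $z\neq u$, we have $\chi^\sigma_{zw}=r_w$ for all $w\notin\{u,z\}$ with at most $n/1000+1$ exceptions. If $r_z\ne r_w$, the symmetry of $\chi^\sigma$ forces an exception at $(z,w)$ or at $(w,z)$. So the numbers $n_\pm$ of vertices with $r_w=\pm1$ satisfy $n_+n_-\le(n-1)(n/1000+1)$, and the smaller is at most $n/500+2$.

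Let $\kappa$ be the majority sign of $r$. It follows that
$$K=\{xy\ne uv:\chi^\sigma_{xy}=\kappa\}$$
has minimum degree at least $0.99n$.

There is at most one flat cut. Indeed, let $\tau$ be flat with sign $\kappa'$, and put $\pi_x=\sigma_x\tau_x$. Each $x$ satisfies $\pi_x\pi_w=\kappa\kappa'$ for at least $0.98n$ vertices $w$. Any two vertices share such a $w$, so $\pi$ is constant.

For this single output we count long paths. Let $h=\lceil\ln n\rceil$, and let $\Pi(X)$ be the number of $u$–$v$ paths with $h+2$ edges in a graph $X$.

**Lemma 3.3.** *Let $q\in[p,1]$, and let $X$ contain each edge of $K$ independently with probability $q$. Let $\Gamma\subseteq K$ be empty or a fixed path. With probability $1-O(ne^{-\ell})$,*
$$\Pi(X\cup\Gamma)=(1+O(\gamma))\,q^{h+2}\,\Pi(K).$$

We first apply the lemma. If $\kappa=1$, take $X=K\cap F$ and $q=p$. Otherwise take $X=K\setminus F$ and $q=1-p$. In both cases, moving a pair from $K\setminus X$ into $X$ is favorable to $\sigma$ and multiplies the probability by $q/(1-q)$. Moving a whole path $\Gamma$ is injective on pairs $(F,\Gamma)$. So Lemma 3.2 gives
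$$\mathbb E_0\Big[\mathbf 1_{\Phi(G\triangle F)=\sigma}\,\frac{\Pi(K\setminus X)}{(1-q)^{h+2}\Pi(K)}\Big]\le\mathbb E_0\Big[\mathbf 1_{\Phi(G'\triangle F)=\sigma}\,\frac{\Pi(X)}{q^{h+2}\Pi(K)}\Big].$$
By Lemma 3.3, the left side is at least $(1-O(\gamma))Q(\sigma)-O(ne^{-\ell})$.

On the right, the sets $X$ that obey the estimate of Lemma 3.3 contribute at most $(1+O(\gamma))Q'(\sigma)$. Write $\Pi(X)=\sum_\Gamma\mathbf 1_{\Gamma\subseteq X}$. The remaining sets contribute at most the average over $\Gamma$ of the probability that $X\cup\Gamma$ violates the estimate. Hence
$$Q(\sigma)\le(1+O(\gamma))Q'(\sigma)+O(ne^{-\ell}).\tag{3.4}$$

*Proof of Lemma 3.3.* We apply Lemma 2.3 once and Lemma 2.2 $O(n)$ times, always with $\beta=\ell$. Put $r=nq\ge d$ and $V'=V\setminus\{u,v\}$. Let $B$ and $M$ be the adjacency matrices of $K$ and $X\cup\Gamma$ on $V'$. For $x\in V$, let $k_x,m_x\in\{0,1\}^{V'}$ indicate its neighbors in these two graphs. By Lemma 2.2, $\|m_x\|^2=O(r)$ for all $x$.

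*The top eigenvalue.* Let $J$ be the all-ones matrix. Row sums give $\|J-B\|\le0.01n$. So $B$ has top eigenvalue $\mu\ge0.98n$, and its other eigenvalues have absolute value at most $0.01n$. Its nonnegative unit top eigenvector $\psi$ satisfies $\|\psi\|_\infty\le\sqrt n/\mu\le2/\sqrt n$. Consequently $\|\psi\|_1\ge\sqrt n/2$ and $\langle k_u,\psi\rangle,\langle k_v,\psi\rangle\ge\sqrt n/3$.

Let $E=M-qB$. The edges added by $\Gamma$ form a matrix of norm at most $2$. Hence $\|E\|=O(\sqrt r)$ and $|\psi^\top E\psi|=O(1+\sqrt{q\ell})$.

Let $\theta$ be the top eigenvalue of $M$, with nonnegative unit eigenvector $\phi$. By Weyl and Davis–Kahan, $\theta=\Theta(r)$, the other eigenvalues have absolute value at most $\theta/10$, and $\|\phi-\psi\|=O(r^{-1/2})$. The identity $(\theta-q\mu)\langle\phi,\psi\rangle=\psi^\top E\phi$ now gives $\theta-q\mu=O(1+\sqrt{q\ell})$. Since $h(1+\sqrt{q\ell})/r=O(\gamma)$,
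$$\theta^h=(1+O(\gamma))(q\mu)^h .$$

*The top eigenvector.* We use the leave-one-out method, as in Abbe, Fan, Wang and Zhong (2020). For $x\in V'$, let $\phi^x$ be a nonnegative unit top eigenvector of $M$ with row and column $x$ removed, extended by zero at $x$. Its eigenvalue $\theta^x$ is at least $0.98r-O(\sqrt r)\ge\theta/2$.

The vector $(M-\theta^x)\phi^x$ vanishes except at $x$, where it equals $\langle m_x,\phi^x\rangle$. Since $\phi^x$ is independent of $m_x$, the spectral gap and Lemma 2.2 give
$$\|\phi-\phi^x\|=O\big(\langle m_x,\phi^x\rangle/r\big)=O\big(n^{-1/2}+\gamma^2\|\phi^x\|_\infty\big)\qquad\text{for all }x.$$
Choose $x$ with $\phi_x=\|\phi\|_\infty$. Then $\|\phi\|_\infty\le\|\phi-\phi^x\|$, and so $\|\phi^x\|_\infty\le2\|\phi-\phi^x\|$. As $\gamma$ is small, $\|\phi\|_\infty=O(n^{-1/2})$.

The vector $m_u$ is independent of $M$, so
$$\langle m_u,\phi\rangle=q\langle k_u,\phi\rangle+O\big(\sqrt{q\ell}+\ell/\sqrt n\big)=(1+O(\gamma))\,q\langle k_u,\psi\rangle .$$
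The same holds for $v$.

*Counting.* The number of $u$–$v$ walks with $j+2$ edges and interior in $V'$ is
$$\omega_j=m_u^\top M^jm_v=\theta^j\big(\langle m_u,\phi\rangle\langle m_v,\phi\rangle+O(10^{-j}r)\big).$$
Put $\Omega=\mu^h\langle k_u,\psi\rangle\langle k_v,\psi\rangle$. Since $10^{-h}\le n^{-2}$, we get $\omega_h=(1+O(\gamma))q^{h+2}\Omega=\Theta(\theta^hr^2/n)$.

For $j\ge2$, we similarly have $(M^j)_{xx}=m_x^\top M^{j-2}m_x=O\big(\theta^j(1/n+10^{-j}/r)\big)$. A walk that repeats a vertex arises by inserting a closed walk into a shorter walk. The number of such walks is at most
$$\sum_{j=2}^h(h-j+1)\,\omega_{h-j}\max_x(M^j)_{xx}=O\Big(\frac{\theta^hr^2}{n}\Big(\frac{h^2}n+\frac hr\Big)\Big)=O(\gamma\omega_h).$$
Thus $\Pi(X\cup\Gamma)=(1+O(\gamma))q^{h+2}\Omega$. The case $q=1$ gives $\Pi(K)=(1+O(\gamma))\Omega$, and the lemma follows. ∎

### 3.3 The term $Q_{\rm bad}$

The next lemma says that the optimal cut cannot align itself with the flips at any one vertex. A union bound over cuts cannot prove it, since some cut aligns with those flips perfectly.

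**Lemma 3.4.** *There is an absolute constant $C_1$ such that, for every fixed $x$ and $W\subseteq V\setminus\{x\}$, with probability $1-O(n^3e^{-\ell})$,*
$$\Big|\sum_{w\in W}\chi^{\hat\sigma}_{xw}(F_{xw}-p)\Big|\le C_1t .$$

The proof uses two ways in which a flip $xw$ is hidden from the optimizer: a flip $zw$ can replace it or cancel it. For fixed $x$ and $w\neq x$, define the set of replacements
$$Z_w(\sigma)=\{z\notin\{x,w\}:\chi^\sigma_{zw}=\chi^\sigma_{xw}\}=\{z\notin\{x,w\}:\sigma_x\sigma_z=g_{xw}g_{zw}\}.$$

**Claim 3.5.** *Fix $x$. Assign deterministically to each cut $\sigma$ a set $T\subseteq V\setminus\{x\}$ and signs $(c_w)_{w\in T}$, such that*
$$|Z_w(\sigma)|\ge m:=\max(|T|,\gamma n)\qquad\text{for all }w\in T.$$
*With probability $1-O(ne^{-\ell})$, the set and signs assigned to $\hat\sigma$ satisfy $\sum_{w\in T}c_w(F_{xw}-p)=O(t)$.*

*Proof.* Let $a_{zw}=c_w/|Z_w|$ if $w\in T$ and $z\in Z_w$, and let $a_{zw}=0$ otherwise. Put
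$$Y=\sum_{z,w}a_{zw}F_{xw}=\sum_{w\in T}c_wF_{xw},\qquad Y'=\sum_{z,w}a_{zw}F_{zw}.$$
Define $Y_+$ and $Y'_+$ in the same way with $|a_{zw}|$.

For a fixed cut, each pair has coefficient at most $2/m$ in absolute value in $Y'$, and the squared coefficients sum to at most $2|T|/m\le2$. Also $n/m\le1/\gamma\le\sqrt d$. Lemma 2.2 with $\beta=2n$ and a union bound show that, for all cuts simultaneously,
$$Y'=p\sum_{w\in T}c_w+O(\sqrt d),\qquad Y'_+=p|T|+O(\sqrt d).\tag{3.5}$$

Now fix $z\ne x$ and a sign $s$, and let $\sigma^{z,s}$ be the best cut among those with $\sigma_x\sigma_z=s$. For these cuts, $z\in Z_w$ exactly when $w$ lies in the fixed set $U=\{w\ne x,z:g_{xw}g_{zw}=s\}$. By (3.1), exchanging $F_{xw}$ and $F_{zw}$ for $w\in U$ changes no comparison among these cuts.

Condition on the sums $F_{xw}+F_{zw}$ for $w\in U$, and on all other pairs. This determines $\sigma^{z,s}$, while the nonzero differences $F_{xw}-F_{zw}$, $w\in U$, are independent uniform signs. By Hoeffding's inequality, with probability $1-2e^{-\ell}$ the coefficients assigned to $\sigma^{z,s}$ satisfy
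$$\Big(\sum_wa_{zw}(F_{xw}-F_{zw})\Big)^2\le2\ell\sum_wa_{zw}^2(F_{xw}+F_{zw}).$$
The same argument applies to $|a_{zw}|$. Take a union bound over $z$ and $s$. For each $z$, the cut $\hat\sigma$ is one of $\sigma^{z,\pm1}$. Summing over $z$ with Cauchy–Schwarz, we obtain at $\hat\sigma$
$$\max\{(Y-Y')^2,(Y_+-Y'_+)^2\}\le\frac{2\ell n}m(Y_++Y'_+).\tag{3.6}$$
We have $\ell n/m\le t\le pm$, and $Y'_+=O(pm)$ by (3.5). So (3.6) first gives $Y_+=O(pm)$, and then $(Y-Y')^2=O(\ell d)$. Together with (3.5), this proves the claim. ∎

When replacements are scarce, the output turns out to be close to one of $n$ fixed cuts. The second claim handles this case by cancellation.

**Claim 3.6.** *Fix $\rho\in\{\pm1\}^V$. Call a cut* close *if it has a representative $\sigma$ for which $D=\{z:\sigma_z\ne\rho_z\}$ has at most $2\gamma n$ elements. With probability $1-O(n^2e^{-\ell})$, if $\hat\sigma$ is close, then $|N_F(x)\cap D|=O(t)$ for every $x$.*

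*Proof.* We always use this representative, which is unique. Call a vertex *light* if it has at most $0.1d$ $F$-neighbors in $D$. We first show that every vertex has $O(t)$ light $F$-neighbors in $D$.

Fix $x$ and a sign $s$, and consider the close cuts with $\sigma_x=s$. Define the fixed sets
$$O_w=\{z\notin\{x,w\}:g_{zw}\rho_z=-g_{xw}s\},\qquad R=\{w\ne x:|O_w|\ge n/2\}.$$
For $w\notin R\cup\{x\}$, the set $Z_w(\sigma)$ contains $V\setminus(O_w\cup D\cup\{x,w\})$, so it has at least $n/3$ elements. Apply Claim 3.5 with $T=D\setminus(R\cup\{x\})$ and $c_w=1$, taking $T=\varnothing$ for all other cuts. It shows that $x$ has at most $p|D|+O(t)=O(t)$ $F$-neighbors in $D\setminus R$.

To treat $D\cap R$, let $k=\lceil200t\rceil$. When $\hat\sigma$ is close and $\hat\sigma_x=s$, a *witness* is a sequence $(w_i,z_i)_{i\le k}$ such that

- the $w_i$ are distinct elements of $D\cap R$;
- $z_i\in O_{w_i}\setminus D$;
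- $xw_i\in F$ and $w_iz_i\in F$.

These $2k$ pairs are distinct. Delete them from $F$ to obtain $F^-$.

Consider the close cuts with $\sigma_x=s$ and $\sigma_{z_i}=\rho_{z_i}$ for all $i$. This class contains $\hat\sigma$, and each of its members has $\chi^\sigma_{xw_i}+\chi^\sigma_{z_iw_i}=0$. By (3.1), $\hat\sigma$ is still the best member under $F^-$. Therefore $F^-$ and $z_1,\dots,z_k$ determine $D$, which leaves at most $(2\gamma n)^k$ choices for the $w_i$. Since $\Pr[F]\le(2p)^{2k}\Pr[F^-]$, the expected number of witnesses is at most
$$(2p)^{2k}\,n^k\,(2\gamma n)^k=(8td)^k .$$

With probability $1-O(ne^{-\ell})$, every $w\in R$ has at least $0.4d$ $F$-neighbors in $O_w$. On this event, $k$ light $F$-neighbors of $x$ in $D\cap R$ would yield at least $k!\,(0.3d)^k$ witnesses. By Markov's inequality, this has probability at most $(8et/(0.3k))^k\le e^{-k}\le e^{-\ell}$. A union bound over $x$ and $s$ proves the assertion about light neighbors.

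Let $D^*$ be the set of vertices of $D$ that are not light. Each has at least $0.1d-O(t)\ge0.05d$ $F$-neighbors in $D^*$. But by Lemma 2.3, every nonempty set of at most $2\gamma n$ vertices induces average degree at most $2\gamma d+O(\sqrt d)<0.05d$ in $F$. So $D^*$ is empty, and the claim follows. ∎

*Proof of Lemma 3.4.* Represent cuts with $\sigma_x=1$. For $y\ne x$, define $\rho^y$ by $\rho^y_x=\rho^y_y=1$ and $\rho^y_z=-g_{xy}g_{zy}$ otherwise. Apart from $y$ itself, $\sigma$ differs from $\rho^y$ exactly on $Z_y(\sigma)$.

Let $y=y(\sigma)$ minimize $|Z_y(\sigma)|$. At $\sigma=\hat\sigma$, the sum in the lemma equals
$$\sum_{w\in W}g_{xw}\rho^y_w(F_{xw}-p)+2\sum_{w\in W\cap Z_y}\chi^\sigma_{xw}(F_{xw}-p)+O(1).$$
By Lemma 2.2, the first sum is $O(t)$ for all $y$ simultaneously. For the second sum, there are two cases.

- **Case 1:** $|Z_y|\ge\gamma n$. Apply Claim 3.5 with $T=W\cap Z_y$ and $c_w=\chi^\sigma_{xw}$, taking $T=\varnothing$ for cuts in Case 2. Its hypothesis holds by the minimality of $|Z_y|$.
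- **Case 2:** $|Z_y|<\gamma n$. Apply Claim 3.6 to each of the $n-1$ vectors $\rho^y$. The sum has absolute value at most $|N_F(x)\cap Z_y|+p|Z_y|=O(t)$. ∎

Finally, in each link the number of $w$ with $F_{xw}+F_{zw}=1$ is binomial with mean at least $d/4000$. Conditioning on $uv\notin F$ at most doubles probabilities. Lemmas 2.2 and 3.4, applied to the $O(n)$ links, give
$$Q_{\rm bad}=O(n^4e^{-\ell}).\tag{3.7}$$
This completes the proof of Theorem 3.1.

### 3.4 Optimality and accuracy

**Proposition 3.7.** *Under Assumption 2.4, let $n$ be odd, $p\le1/4$ and $\delta\le n^{-2}$. Then some linear cut rule has budget $\Omega(\sqrt{\ln(n/\delta)/np})$.*

*Proof.* Allow only the two cuts of Section 2.5, with equal penalties and ties in favor of $A\cup\{u\}$. Let $G_j$ consist of $j$ edges from $u$ to $B$. On $G_0$, the output is $A\cup\{u\}$ with probability at least $1/2$. By Lemma 2.2, this probability is at most $\delta$ on $G_j$ for some $j=O(\sqrt{np\ln(1/\delta)})<n/2-1$. Applying privacy $j$ times gives $1/2\le e^{j\varepsilon}(j+1)\delta$. Hence $e^{j\varepsilon}\ge1/(n\delta)\ge\delta^{-1/2}$. ∎

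Let $\Phi_{\rm bal}$ minimize $e_H(S)-p|S||\overline S|$ over *balanced* cuts, meaning those with both sides of size at least $n/10$. The hypotheses below are among those of Mukherjee and Suppakitpaisarn. We make no claim about running time.

**Corollary 3.8.** *Let $p=\ln^2n/n$ with $n$ large. Then $\Phi_{\rm bal}(G\triangle F)$ is $(O(1/\sqrt{\ln n}),n^{-10})$-edge differentially private. If $G$ has a balanced sparsest cut $S^*$, $\lambda_2\ge1/10$ and $\Delta\ge10\lambda_3\ln n$, then with probability at least $1-1/n$,*
$$d_{\rm size}\big(\Phi_{\rm bal}(G\triangle F),S^*\big)=O(\eta(G)\,n).$$

*Proof.* Privacy follows from Theorem 3.1. By Lemma 2.3, the objective equals $(1-2p)e_G(S)+O(n\ln n)$ for all $S$. So the output $\hat S$ has $e_G(\hat S)\le e_G(S^*)+O(n\ln n)$.

For balanced $S$, let $f_S=\mathbf 1_S-\frac{|S|}n\mathbf 1$, so that $\|f_S\|^2=\Theta(n)$. Since $f_S^\top L_Gf_S=e_G(S)$, the squared sine of its angle to a second eigenvector is $O(e_G(S)/(n\lambda_3))$.

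On the other hand, the squared distance from $f_S$ to the span of $\mathbf 1_T,\mathbf 1_{\overline T}$ is $\sum_{P\in\{T,\overline T\}}|P\cap S||P\setminus S|/|P|$. This is at least half the Hamming distance from $S$ to the nearest of $\varnothing,T,\overline T,V$, which is $\Omega(d_{\rm size}(S,T))$ for balanced $S$. The triangle inequality for angles gives
$$d_{\rm size}(\hat S,S^*)=O\big((e_G(S^*)+n\ln n)/\lambda_3\big).$$
The improved Cheeger inequality (Kwok, Lau, Lee, Oveis Gharan and Trevisan, 2013) gives $n\alpha_G(S^*)=O(\lambda_2\sqrt{\Delta/\lambda_3})$. Thus $e_G(S^*)/\lambda_3=O(\eta(G)n)$. The hypotheses also give $\ln n/\lambda_3\le\eta(G)$. ∎

## 4 No amplification for spectral clustering

We now build a graph whose second eigenvector has one very large entry, at a vertex $v$. A single edge to $v$ then changes the sorted order despite the other flips.

**Theorem 4.1.** *There are constants $c,p_0>0$ with the following property. For every large $n\equiv3\pmod{20}$, there are a graph $G$, pairwise nonadjacent vertices $u,v,y$, and a cut $S_0$ such that, for $p\le p_0$ and either input $G$ or $G+uv$,*
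$$\mathcal{SC}_2(H)\ne S_0\iff uv\in H\text{ and }yv\notin H,$$
*except with probability $\xi=O(e^{-c/p}+e^{-c\sqrt n})$. Consequently, if $Y_p$ is $(\varepsilon,\delta)$-edge differentially private, then*
$$e^\varepsilon\ge\frac{(1-p)^2-\xi-\delta}{p(1-p)+\xi}.$$

For $n^{-10}\le p=o(1)$ we have $\xi=o(p)$, which gives Theorem 1.2.

*Proof.* We choose a large constant $R$, put $\zeta=1/(1000R)$, and then take $p_0$ small and $n$ large. Constants in $O(\cdot)$ do not depend on $R$.

Write $n=2m+3$ and $V=A\sqcup B\sqcup\{u,v,y\}$, and put $U=A\cup B$. The graph $G$ has the following edges.

- $A$ and $B$ are cliques of size $m$, joined by an $(m/10)$-regular bipartite graph.
- $v$ is adjacent to $m/5+\lceil R\sqrt n\rceil$ vertices of $A$.
- $y$ is adjacent to all of $U$ except $\lceil10\zeta\sqrt n\rceil$ vertices of $B$.
- $u$ is adjacent to all of $U$ except $\lceil10\zeta\sqrt n\rceil$ vertices of $A$.

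Let $S_0=A\cup\{v,y\}$ and $E=A_H-\mathbb EA_H$. By Lemmas 2.2 and 2.3, the following hold except with probability $\xi$.

1. $\|E\|\le\sqrt n$.
2. For every vertex, its numbers of neighbors in $A$ and in $B$ are within $\zeta^3n$ of their means.
3. For $u,v,y$, these numbers are within $\zeta\sqrt n$ of their means.

*The eigenvector on $U$.* Put $s=\mathbf 1_A-\mathbf 1_B$ and $\Lambda=2mp+(1-2p)m/5$. The matrix
$$L_0=\mathbb EL_{H[U]}=(1-2p)L_{G[U]}+p(2mI-J)$$
satisfies $L_0s=\Lambda s$. Its eigenvalues on the orthogonal complement of $\mathbf 1_A,\mathbf 1_B$ are at least $m$.

Let $\lambda=\lambda_2(L_H)$, with eigenvector $\phi\perp\mathbf 1$ normalized by $\|\phi\|^2=n$. Write $\phi|_U=as+\psi$ with $\psi\perp s$, choosing the sign so that $0\le a\le1.1$. The test vector $s$ gives $\lambda\le\Lambda+O(\sqrt n)\le0.22m$. Every $x\ne v$ has degree at least $m$, so the equation
$$(\deg_Hx-\lambda)\phi_x=\sum_{w\in N_H(x)}\phi_w\tag{4.1}$$
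and Cauchy–Schwarz give $\phi_x=O(1)$.

Restrict $L_H\phi=\lambda\phi$ to $U$. We have $L_{H[U]}-L_0=\operatorname{diag}(E_U\mathbf 1)-E_U$, where $E_U$ is the submatrix of $E$ on $U$. Applied to $\phi|_U$, this gives a vector of norm $O(\|E\|\sqrt n)=O(n)$. The edges to $u,v,y$ contribute norm $O(\sqrt n+|\phi_v|\sqrt n)=O(n)$. Hence $\|(L_0-\lambda)\phi|_U\|=O(n)$.

The component of $\phi|_U$ along $\mathbf 1_U$ has norm $O(1)$, since $\phi\perp\mathbf 1$. Projecting on the other eigenspaces of $L_0$ yields
$$\|\psi\|=O(1),\qquad a\,|\Lambda-\lambda|=O(\sqrt n).\tag{4.2}$$

*The entry at $v$.* We have $\deg_Hv=\Lambda+(1-2p)R\sqrt n+O(\sqrt n)$, so $\deg_Hv-\lambda\ge R\sqrt n/2$. At $v$, the right side of (4.1) is $aa'n+O(\sqrt n)$ with $a'\in[0.09,0.11]$. Thus $|\phi_v|\le\sqrt n/R$, and $\|\phi\|^2=n$ forces $a\ge0.9$. Now (4.2) gives $\deg_Hv-\lambda\le1.1R\sqrt n$, and therefore
$$\phi_v\ge0.07\sqrt n/R=70\zeta\sqrt n .$$

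*The order.* For $x\in A$, the right side of (4.1) is at least $0.7m$, so $\phi_x\ge1/3$. Likewise $\phi_x\le-1/3$ on $B$.

For $x\in\{u,y\}$, orthogonality to $\mathbf 1$ shows that $(\deg_Hx+1-\lambda)\phi_x$ is minus the sum of $\phi$ over the other vertices not adjacent to $x$. There are at most $3\zeta^3n$ of these, so $\psi$ contributes $O(\zeta^{3/2}\sqrt n)\le\zeta\sqrt n$. By property 3,
$$\begin{aligned}(\deg_Hy+1-\lambda)\phi_y&=\theta_y-(1-H_{yv})\phi_v,\\(\deg_Hu+1-\lambda)\phi_u&=-\theta_u-(1-H_{uv})\phi_v,\end{aligned}$$
with $\theta_u,\theta_y\in[5\zeta\sqrt n,15\zeta\sqrt n]$. The two left-hand factors are $\Theta(n)$ and differ by $O(\sqrt n)$. So $\phi_u,\phi_y=O(n^{-1/2})$, and $\phi_y-\phi_u$ has the sign of
$$\theta_y+\theta_u+(H_{yv}-H_{uv})\phi_v+O(1).$$
The decreasing order is thus $v$, then $A$, then $\{u,y\}$, then $B$. Moreover, $u$ precedes $y$ exactly when $uv\in H$ and $yv\notin H$. In that case $S_0$ is not a prefix cut and cannot be returned.

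*The best prefix.* Suppose that $y$ precedes $u$. Put $\alpha_0=\alpha_H(S_0)$, so that $n\alpha_0=\Lambda+O(\sqrt n)$ and $\alpha_0\le0.11$. Give each pair the weight $H_{xw}-\alpha_0$, and let $f(S)$ be the total weight crossing $S$. We must show that $f>0$ on every other proper nonempty prefix.

We have $f(S_0)=f(V)=0$ and $f(\{v\})=\deg_Hv-\alpha_0(n-1)>0$. By property 3, $f(S_0\setminus\{y\})>0$ and $f(S_0\cup\{u\})>0$.

Each remaining prefix is $P\cup T$, where $T$ is a nonempty proper subset of a clique $C\in\{A,B\}$ and $P$ consists of the vertices preceding $C$. Let $j=\min(|T|,|C\setminus T|)$. By property 2, the weight between $T$ and $C\setminus T$ is at least $0.4mj$.

The rest of $f(P\cup T)$ is an affine function of $\mathbf 1_T$, nonnegative at $T=\varnothing$ and at $T=C$. Up to sign and $O(1)$, each coefficient is the weight from one vertex of $C$ to the other clique. That vertex has $\Lambda/2=\alpha_0m+O(\sqrt n)$ neighbors there in expectation, so each coefficient has absolute value at most $0.01m$. Hence $f(P\cup T)\ge0.39mj>0$.

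This proves the equivalence. Its right side has probability $(1-p)^2$ on input $G+uv$ and $p(1-p)$ on input $G$, which gives the bound on $\varepsilon$. ∎

Exact optimization of the cut-ratio does not achieve Theorem 3.1 either, so linearity matters.

**Proposition 4.2.** *There is $c>0$ such that, for large $n$, $2\ln n/n\le p\le1/10$ and $\delta\le c/\sqrt{np}$, publishing a sparsest cut of $G\triangle F$ has budget at least $\ln(1/p)-O(1)$.*

*Proof.* Let $G$ be a clique on $n-2$ vertices together with isolated vertices $u,v$. Let $k_u,k_v$ be their numbers of $H$-neighbors in the clique.

With probability $\Omega(1/\sqrt{np})$, we have $k_u=k_v=k\le0.11n$ and no clique vertex loses more than $0.11n$ edges. Every cut that splits the clique then has ratio at least $0.12$. If also $uv\in H$, then $\{u,v\}$ is the unique sparsest cut, because $k/(n-2)<(k+1)/(n-1)$. So, given $uv\in H$, the output is $\{u,v\}$ with some probability $\pi=\Omega(1/\sqrt{np})$.

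If $uv\notin H$, then $\{u\}$ or $\{v\}$ has smaller ratio than $\{u,v\}$ unless $k_u=k_v=0$. That exception has probability at most $n^{-3}$. Comparing $G+uv$ with $G$ gives $(1-p)\pi\le e^\varepsilon(p\pi+n^{-3})+\delta$, and the bound follows. ∎

## 5 Concluding Remarks

After edge flipping, the choice of clustering algorithm affects privacy as well as accuracy. At $p=\ln^2n/n$, every linear cut rule has vanishing budget, while spectral clustering and the sparsest cut have budget $(1-o(1))\ln n$. Our results are asymptotic, and we have not optimized the constants.

Three cases remain open.

- The graph of Theorem 4.1 has no large gap between $\lambda_2$ and $\lambda_3$. Spectral clustering may still amplify privacy on well-clustered inputs.
- Proposition 4.2 uses a very unbalanced cut, so it does not settle the sparsest *balanced* cut.
- Theorem 3.1 fails for unrestricted partitions into more parts, since merging singleton parts $\{u\}$ and $\{v\}$ changes the cost by exactly $H_{uv}$. It may extend to partitions whose parts all have linear size.
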